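\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DH}{}
\renewcommand{\DH}{D_{\omega,T}^{(Hete)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\scshape Weak Exogeneity versus Inverse Causality:\\ Asymmetric Portmanteau Tests at Every Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

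\begin{document}
\maketitle

\begin{abstract}
\noindent This paper studies the asymmetric Portmanteau statistic proposed by Andriollo (2026) for testing weak exogeneity. Its asymptotic normality was stated for conditionally homoskedastic and homokurtic shocks, mixing omitted variables with more than eight moments, and a bandwidth $M=o(\sqrt T)$, or $M=o(T)$ under a further condition on the joint process. We prove that the self-normalized statistic is asymptotically normal at every diverging bandwidth, without homoskedasticity, homokurtosis or mixing. If the shocks have bounded conditional variance, four moments of the omitted variables suffice, and long memory is allowed. The original statistic is valid for all $M=o(T)$ without the joint condition, and this range is sharp. For homoskedastic shocks with bounded conditional kurtosis, we also show that inverse causality has no effect on the limit of the uncorrected statistic. Rescaling that statistic gives a consistent test, whereas the asymmetric test can have power equal to its size.
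\end{abstract}

\section{Introduction}

Impulse response analysis treats structural shocks as surprises. This reading is lost if the shocks can be forecast from variables that the model leaves out. The hypothesis to be checked is weak exogeneity: the shocks are martingale differences relative to a history that includes the omitted variables. Since shocks propagate through the economy, a test has to tolerate feedback from past shocks to later omitted variables, known as \textit{inverse causality}.

Andriollo (2026) approaches the problem by deleting, from a kernel-weighted sum of squared cross-correlations, the terms whose variance reflects this feedback. Theorem 1 of that paper states that the resulting asymmetric statistic is asymptotically normal. It requires constant conditional second and fourth moments of the shocks, and $8+\delta$ moments and a mixing rate for the omitted variables. The bandwidth must satisfy $M^2/T\to0$. The range $M/T\to0$ is reached only under a fourth-order dependence condition on the joint process, which restricts the feedback itself.

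This paper establishes normality under much weaker conditions. After self-normalization, the asymmetric sum is asymptotically normal whenever $M\to\infty$, even if all $T-1$ lags receive full weight. The shocks may be conditionally heteroskedastic. The omitted variables need not be mixing, and the joint process need not be ergodic. For the original statistic, we remove homokurtosis and the joint dependence condition, halve the moment requirement, and show by examples that neither the bandwidth range nor the resulting mixing rate can be improved.

The analysis corrects two points in the earlier paper. First, the asymmetric sum has variance of order $M^2/T$. The earlier proof of normality uses the order $M$, so a new argument is needed even when $M^2/T\to0$. Second, the consistency theorem of that paper fails: the test can miss a shock that equals the first lag of the omitted variable. We therefore also study the statistic with no terms deleted. Under assumptions weaker than those of Andriollo (2026), its null limit depends on the autocovariances of the omitted variables but not on the feedback. A scalar adjustment then gives a test that is both valid and consistent.

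\textsc{Literature.} The paper relates to three strands of work. The first is cross-correlation testing in the tradition of Haugh (1976). Hong (1996b), Bouhaddioui and Roy (2006) and Shao (2009) allow a growing number of lags, but their null is independence, which excludes feedback. Andriollo (2026) is the closest work, and the asymmetric statistic and its martingale structure are due to that paper.

The second strand extends the test of Hong (1996a) to dependent data. Hong and Lee (2005) allow conditional heteroskedasticity under an approximate $q$-dependence condition. Shao (2011) assumes eight moments, geometric moment contraction and $M=o(\sqrt T)$. Xiao and Wu (2014) assume eight moments, a polynomial rate of physical dependence and $M=O(T^\beta)$ with $\beta<1$. These papers show that higher-order dependence can wash out as lags accumulate, and the last shows how autocorrelation changes the variance. All of them impose a dependence rate on the whole process being tested.

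The third strand supplies tools. We use the Fourier central limit theorem of Peligrad and Wu (2010) to construct a martingale approximation in $L^4$. Our lemma on autocovariances at large lags is a variant of a result of Wu (2009). We also borrow the four-cycle criterion for quasirandomness of Chung, Graham and Wilson (1989) and the triangular truncation bound of Kwapie\'n and Pe{\l}czy\'nski (1970).

\textsc{Outline.} Section \ref{s2} defines the statistics. Section \ref{s3} contains the asymptotic theory, and Section \ref{s4} concludes. The proofs are in Appendixes \ref{aA}--\ref{aC}.

\section{Testing Strategies Based on Cross-Products}\label{s2}

Section \ref{s21} recalls the framework and the existing statistics. Section \ref{s22} introduces the self-normalized version.

\subsection{Preliminaries}\label{s21}

The shocks $\{X_t\}_{t\in\mathbb Z}$ and the omitted variables $\{Z_t\}_{t\in\mathbb Z}$ have dimensions $d_1$ and $d_2$, zero means and identity covariance matrices. They are observed for $t=1,\dots,T$. Put $\I(t)=\sigma(X_s,Z_s;s\le t)$, $\G(t)=\sigma(Z_s;s\le t)$ and $\E_t=\E[\,\cdot\,|\I(t)]$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The null hypothesis is
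\[
\mathcal H_0:\quad \E_{t-1}X_t=0 .
\]
With $\widehat\Gamma_{XZ}(j)=T^{-1}\sum_{t=j+1}^TX_tZ_{t-j}'$ and weights $\omega(j)\ge0$, the benchmark statistic is $\T_\omega=\sum_{j=1}^{T-1}\omega(j)\|\widehat\Gamma_{XZ}(j)\|^2=\T_{1\omega}+\T_{2\omega}$, where
\begin{align*}
\T_{1\omega}&=\frac1{T^2}\sum_{t=1}^T\|X_t\|^2\sum_{j=1}^{t-1}\omega(j)\|Z_{t-j}\|^2,\\
\T_{2\omega}&=\frac2{T^2}\sum_{1\le s<t\le T}\ip{X_t}{X_s}\sum_{j=1}^{s-1}\omega(j)\ip{Z_{t-j}}{Z_{s-j}}.
\end{align*}
Andriollo (2026) keeps only the cross-products with $j>t-s$:
\begin{equation}\label{defJ}
T\T_{2\omega}^c=\frac2T\sum_{t=1}^TJ_t,\qquad J_t=\sum_{s=1}^{t-1}\ip{X_t}{X_s}W_{ts},\qquad W_{ts}=\sum_{t-s<j<s}\omega(j)\ip{Z_{t-j}}{Z_{s-j}}.
\end{equation}
The deleted part, $\mathcal C_\omega=\T_{2\omega}-\T_{2\omega}^c$, is called the inverse causality channel. The test statistic of that paper is\footnote{In the displayed definition there, $T$ also multiplies $\mu_{\omega,T}$. We use the centering found in Proposition 2 and in the proofs of that paper.}
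\[
\T^{(Hete)}=\frac{T\T_{1\omega}-\mu_{\omega,T}}{\sqrt{D_{\omega,T}}}+\frac{T\T^c_{2\omega}}{\sqrt{\DH}},\qquad \DH=\frac{4d_1}{T^2}\sum_{s<t}\E W_{ts}^2,
\]
with $\mu_{\omega,T}=d_1d_2\sum_{j<T}(1-\frac jT)\omega(j)$ and $D_{\omega,T}=2d_1d_2\sum_{j<T}(1-\frac jT)(1-\frac{j+1}T)\omega^2(j)$.

\subsection{A Self-Normalized Asymmetric Statistic}\label{s22}

Under conditional heteroskedasticity, $\mu_{\omega,T}$ need not be the mean of $T\T_{1\omega}$, and $\DH$ need not be the variance of $T\T_{2\omega}^c$. We drop the sum of squares and let the martingale in Eq.~\eqref{defJ} supply its own scale:
\[
\T^{(Self)}=\frac{\sum_{t=1}^TJ_t}{\big(\sum_{t=1}^TJ_t^2\big)^{1/2}} .
\]
Two features of $W$ drive the theory. First, the entire column $\{W_{ts};t>s\}$ is known at time $s-1$. Second, $W_{ts}$ has two components of comparable total weight. Its mean is of order $M$ and is concentrated on bounded values of $t-s$. Its fluctuation is of order $\sqrt M$ and is spread over about $M$ values of $t-s$. The first component produces a stationary martingale. The squares of the second are spread so evenly that no volatility pattern can align with them, whatever the feedback.

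\section{Asymptotic Theory}\label{s3}

Sections \ref{s31} and \ref{s32} give the null limits of the asymmetric and the benchmark statistics. Section \ref{s33} compares the two under fixed alternatives.

\subsection{Asymptotics of the Asymmetric Statistic under the Null}\label{s31}

\begin{assum}\label{A1}
$\omega(j)=k^2(j/M)$ for integers $M=M(T)\to\infty$. The kernel $k:\mathbb R\to[-1,1]$ has $k(0)=1$ and is continuous at zero and outside a finite set. On $[0,\infty)$, $k^2$ is bounded by a nonincreasing integrable function $g$.
\end{assum}
The truncated, Bartlett, Parzen, Daniell and quadratic spectral kernels all qualify. Andriollo (2026) asks only for square integrability, but Proposition \ref{P3} shows that some tail condition is needed there too.

For stationary $Z$, define
\[
\Gamma(h)=\E[Z_hZ_0'],\qquad \gamma(h)=\tr\Gamma(h),\qquad \tau=\sum_{h\in\mathbb Z}\|\Gamma(h)\|^2,
\]
and let $\kappa(h,m)=\max_{a,b,c,d}|\mathrm{cum}(Z_{a,0},Z_{b,h},Z_{c,m},Z_{d,h+m})|$.

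\begin{assum}\label{A2}
$Z$ is strictly stationary with finite fourth moments, and:
(i) $\tau<\infty$ and $\sum_{|h|,|m|\le\ell}\kappa(h,m)=o(\ell)$ as $\ell\to\infty$;
(ii) $\G(-\infty)=\bigcap_t\G(t)$ is trivial.
\end{assum}

Let $\J$ be the invariant $\sigma$-field of the joint process, and put $\Sigma=\E[X_0X_0'|\J]$. Under either ergodicity or conditional homoskedasticity, $\Sigma=I$.

\begin{assum}\label{A3}
$\{X_t,Z_t\}$ is strictly stationary, $\Sigma\ne0$ a.s., and one of the following holds for a finite constant $C$.
\begin{enumerate}[(a)]
\item $\E_{t-1}\|X_t\|^2\le C$ a.s.
\item $\|X_0\|_p<\infty$ for some $p>4$. With $q=2p/(p-4)$, for all $h\ge1$ and all finitely supported real $\{w_u\}$,
\begin{equation}\label{MZ}
\Big\|\sum_uw_u\big(\ip{Z_u}{Z_{u-h}}-\gamma(h)\big)\Big\|_q^2\le C\sum_uw_u^2 .
\end{equation}
\end{enumerate}
\end{assum}
Case (a) includes all conditionally homoskedastic shocks and needs no moment of $X$ beyond the second. Case (b) accommodates unbounded volatility, as in GARCH models. Apart from stationarity, nothing is assumed about how $Z$ responds to $X$.

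\begin{prop}\label{P1}
Assumption \ref{A2} holds for a strictly stationary $Z$ in each of these cases:
\begin{enumerate}[i)]
\item $\|Z_0\|_p<\infty$ for some $4<p\le\infty$, and the strong mixing coefficients satisfy $\alpha(h)^{1-4/p}=o(1/h)$;
\item $Z_t=\sum_{l\ge0}\Psi_l\epsilon_{t-l}$, where the $\epsilon_t$ are i.i.d.\ and centered with four moments, $\sum\|\Psi_l\|^2<\infty$, and $\tau<\infty$.
\end{enumerate}
Eq.~\eqref{MZ} holds with $q=4$ if $Z$ has absolutely summable cumulants up to order eight. It holds for every finite $q$ if $Z$ is Gaussian with $\tau<\infty$.
\end{prop}
Case ii) covers fractionally integrated processes with memory parameter below $1/4$. To describe the variance, set
\begin{gather*}
n=\min\{M,T\},\qquad a_t=\sum_{j<t}\omega(j),\qquad v_{ts}=\sum_{t-s<j<s}\omega^2(j),\\
A_T=\sum_{t\le T}a_t^2,\qquad B_T=\sum_{s<t\le T}v_{ts},\qquad \varsigma=\E\Big[\Big\langle X_0,\sum_{h\ge1}\gamma(h)X_{-h}\Big\rangle^2\,\Big|\,\J\Big].
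\end{gather*}

\begin{prop}\label{P2}
Suppose Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}[i)]
\item $A_T\asymp B_T\asymp Tn^2$, and
$\DH\sim 4d_1T^{-2}\big(A_T\sum_{h\ge1}\gamma^2(h)+\tau B_T\big)\asymp n^2/T$.
\item Under $\mathcal H_0$ and Assumption \ref{A3}, for every $\varepsilon>0$,
\begin{align}
&\Big\|\sum_{t\le T}\E_{t-1}J_t^2-\varsigma A_T-\tau\tr(\Sigma^2)B_T\Big\|_1=o(Tn^2),\label{QV}\\
&\sum_{t\le T}\E\big[J_t^2\one\{|J_t|>\varepsilon n\sqrt T\}\big]=o(Tn^2).\label{Lind}
\end{align}
\end{enumerate}
\end{prop}
The terms in $A_T$ and $B_T$ correspond to the two components of $W$. In the ergodic case, conditional heteroskedasticity affects only the first.

\begin{theo}\label{T1}
Suppose $\mathcal H_0$ and Assumptions \ref{A1}--\ref{A3} hold, with no upper bound on $M$.
\begin{enumerate}[i)]
\item $\T^{(Self)}\xrightarrow{d}\N(0,1)$.
\item Suppose that $\E_{t-1}[X_tX_t']=I$, or that the joint process is ergodic and $\gamma(h)=0$ for all $h\ge1$. Then $T\T_{2\omega}^c/(\DH)^{1/2}\xrightarrow{d}\N(0,1)$.
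\item Suppose that $\E_{t-1}[X_tX_t']=I$, $\|X_0\|_4<\infty$, $\sum_h|\Cov(\|Z_0\|^2,\|Z_h\|^2)|<\infty$ and $M/T\to0$. Then $\T^{(Hete)}\xrightarrow{d}\N(0,1)$.
\end{enumerate}
\end{theo}

For the kernels of Assumption \ref{A1}, part iii) contains both assertions of Theorem 1 in Andriollo (2026). That theorem assumes $8+\delta$ moments of $Z$ and $\sum\alpha(h)^{\delta/(8+\delta)}<\infty$. By Proposition \ref{P1}, the monotonicity of $\alpha$ and Davydov's covariance inequality, part iii) needs only $4+\delta$ moments and $\sum\alpha(h)^{\delta/(4+\delta)}<\infty$. Homokurtosis, the restriction $M^2/T\to0$ and the joint dependence condition all disappear. Part i) further removes homoskedasticity and every upper bound on the bandwidth. The next result shows what cannot be relaxed for the original statistic.

\begin{prop}\label{P3}
In the following examples, $X$ and $Z$ are univariate and mutually independent, and $X$ is i.i.d.
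\begin{enumerate}[i)]
\item Let $X$ be Gaussian and let $Z$ consist of i.i.d.\ symmetric signs. Under Assumption \ref{A1}, $\T^{(Hete)}\xrightarrow{d}\N(0,1)$ if and only if $M/T\to0$.
\item For the same processes, there is a continuous square-integrable kernel with $k(0)=1$ for which this convergence fails whenever $M^2/T\to0$.
\item There is a stationary $\pm1$-valued $Z$ with $\alpha(h)=O(1/h)$ for which the convergence fails, with $X$ symmetric signs, the truncated kernel and $M=\lfloor T^{3/4}\rfloor$.
\end{enumerate}
\end{prop}
For $\pm1$-valued $Z$, Theorem \ref{T1} iii) applies as soon as $\alpha(h)=o(1/h)$. That rate is therefore exact.

\subsection{Asymptotics of the Benchmark under the Null}\label{s32}

The benchmark $T\T_{2\omega}$ fluctuates on the scale $\sqrt M$, against $M/\sqrt T$ for its asymmetric part. The correction thus removes almost the whole statistic. The next theorem shows that this sacrifice is unnecessary. Let $\widehat\Gamma(h)=T^{-1}\sum_{t>h}Z_tZ_{t-h}'=\widehat\Gamma(-h)'$ for $h\ge0$, and define
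\[
\widehat\tau=\sum_{|h|\le M}\|\widehat\Gamma(h)\|^2,\qquad \T^{(Full)}=\frac{T\T_{2\omega}}{\sqrt{D_{\omega,T}\,\widehat\tau/d_2}} .
\]

\begin{theo}\label{T2}
Suppose $\mathcal H_0$ and Assumptions \ref{A1} and \ref{A2}(i) hold, with $M/T\to0$. Suppose also that $\E_{t-1}[X_tX_t']=I$ and $\E_{t-1}\|X_t\|^4\le C$. Then
\[
\frac{T\T_{2\omega}}{\sqrt{D_{\omega,T}}}=\frac{T\mathcal C_\omega}{\sqrt{D_{\omega,T}}}+o_p(1)\xrightarrow{d}\N\Big(0,\frac\tau{d_2}\Big),\qquad \T^{(Full)}\xrightarrow{d}\N(0,1).
\]
The joint law may be nonstationary and may vary with $T$, provided that $C$ and the law of $Z$ stay fixed.
\end{theo}

By the last sentence, the convergence is uniform over all feedback mechanisms. The variance of the benchmark is inflated exactly when $Z$ is serially correlated. This agrees with the simulations of Andriollo (2026) for $Z_t=\alpha Z_{t-1}+\beta_1X_{t-1}+\epsilon_t$, where $\tau=(1+\alpha^2)/(1-\alpha^2)$ for every $\beta_1$. At $M=36$ and $\alpha=0.7$, the reported rejection rate is $0.135$ without feedback and $0.147$ with the strongest feedback. At $\alpha=0$, the two rates are $0.046$ and $0.050$.

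\subsection{Consistency and Inconsistency under the Alternatives}\label{s33}

\begin{theo}\label{T3}
Suppose Assumption \ref{A1} holds, with $M/T\to0$.
\begin{enumerate}[i)]
\item Let the joint process be stationary and ergodic with four moments, and let $Z$ satisfy Assumption \ref{A2}(i). If $\E[X_jZ_0']\neq0$ for some $j\ge1$, then $\Pr(\T^{(Full)}>cT/\sqrt M)\to1$ for some $c>0$.
\item Let $Z$ consist of i.i.d.\ symmetric signs, and let $X_t=Z_{t-1}$. Then $\T^{(Hete)}$ and $\T^{(Self)}$ both converge in distribution to $\N(0,1)$.
\end{enumerate}
\end{theo}
The process in ii) satisfies the hypotheses of Theorem 2 in Andriollo (2026), so it is a counterexample to that theorem. The proof given there expands $\T_{1\omega}$ as though it were $\T_\omega$, whereas $\E\T_{1\omega}=O(M/T)$ for all stationary processes with four moments. When the conditions of Theorem \ref{T2} are credible, $\T^{(Full)}$ is therefore the better test against cross-correlation.

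\section{Conclusion}\label{s4}

The asymmetric Portmanteau sum is asymptotically normal at every diverging bandwidth, and self-normalization makes it robust to conditional heteroskedasticity. The dependence conditions concern only the marginal law of the omitted variables. Deleting cross-products can, however, destroy power. For homoskedastic shocks with bounded conditional kurtosis, rescaling the full statistic controls size under arbitrary inverse causality and retains consistency. All results are for observed processes. Estimated shocks, and a heteroskedastic version of Theorem \ref{T2}, are not covered.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Andriollo, A. (2026). Causality versus serial correlation: an asymmetric Portmanteau test. arXiv:2606.07715.

Bouhaddioui, C. and R. Roy (2006). A generalized portmanteau test for independence of two infinite-order vector autoregressive series. \emph{J. Time Ser. Anal.} 27, 505--544.

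Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.

Chung, F. R. K., R. L. Graham and R. M. Wilson (1989). Quasi-random graphs. \emph{Combinatorica} 9, 345--362.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series. \emph{J. Amer. Statist. Assoc.} 71, 378--385.

Hong, Y. (1996a). Consistent testing for serial correlation of unknown form. \emph{Econometrica} 64, 837--864.

Hong, Y. (1996b). Testing for independence between two covariance stationary time series. \emph{Biometrika} 83, 615--625.

Hong, Y. and Y.-J. Lee (2005). Generalized spectral tests for conditional mean models in time series with conditional heteroscedasticity of unknown form. \emph{Rev. Econ. Stud.} 72, 499--541.

Kwapie\'n, S. and A. Pe{\l}czy\'nski (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 43--68.

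Peligrad, M. and W. B. Wu (2010). Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.} 38, 2009--2022.

Shao, X. (2009). A generalized portmanteau test for independence between two stationary time series. \emph{Econometric Theory} 25, 195--210.

Shao, X. (2011). Testing for white noise under unknown dependence and its applications to diagnostic checking for time series models. \emph{Econometric Theory} 27, 312--343.

Wu, W. B. (2009). An asymptotic theory for sample covariances of Bernoulli shifts. \emph{Stochastic Process. Appl.} 119, 453--467.

Xiao, H. and W. B. Wu (2014). Portmanteau test and simultaneous inference for serial covariances. \emph{Statist. Sinica} 24, 577--599.
\par\endgroup

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proof of Proposition \ref{P1} and Preliminary Bounds}\label{aA}

In all appendixes, $d\lambda$ is the uniform probability measure on $[0,2\pi]$, and $C$ denotes constants that do not depend on $T$.

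\subsection{Proof of Proposition \ref{P1}}

i) Strong mixing implies that $\G(-\infty)$ is trivial. Davydov's inequality gives $\|\Gamma(h)\|\le C\alpha(h)^{1-2/p}=o(1/h)$, so $\tau<\infty$. If $|h|\le|m|$, the ordered points $0,h,m,h+m$ have gaps $|h|,|m|-|h|,|h|$, one of which is at least $|m|/2$. Replacing the variables after this gap by an independent copy makes the cumulant vanish. By Davydov's inequality, it changes each moment by at most $C\alpha(\lceil|m|/2\rceil)^{1-4/p}$. Hence
\begin{equation}\label{mixcum}
\sum_{|h|,|m|\le\ell}\kappa(h,m)\le C+C\sum_{m=1}^\ell m\,\alpha(\lceil m/2\rceil)^{1-4/p},
\end{equation}
which is $o(\ell)$.

ii) Triviality follows from the zero-one law. Put $\psi_l=\|\Psi_l\|$, with $\psi_l=0$ for $l<0$. Then $\kappa(h,m)\le C\sum_l\psi_l\psi_{l+h}\psi_{l+m}\psi_{l+h+m}$. Thus $\sum_m\kappa(h,m)\le C(\sum_l\psi_l\psi_{l+h})^2$, which tends to zero as $|h|\to\infty$.

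For Eq.~\eqref{MZ}, recall that a cumulant of products is the sum, over indecomposable partitions, of products of cumulants (Brillinger, 1981, Theorem 2.3.2). The second and fourth cumulants of the process $\ip{Z_u}{Z_{u-h}}$ are therefore absolutely summable, uniformly in $h$. This gives the case $q=4$. For Gaussian $Z$, Eq.~\eqref{var} below gives $q=2$, and all $L^q$ norms of quadratic Gaussian polynomials are equivalent. \qed

\subsection{Moment Bounds and Averaging}

\begin{lemma}\label{Lmom}
Suppose Assumption \ref{A2}(i) holds. Let $\xi,\zeta$ be coordinates of $Z$, and put $\kappa_\ell(h)=\sum_{|m|\le\ell}\kappa(h,m)$. For weights in $[-1,1]$, each sequence being supported on $\ell$ consecutive values of $u$,
\begin{align}
\Var\Big(\sum_uw_u\xi_u\zeta_{u+h}\Big)&\le\big(2\tau+\kappa_\ell(h)\big)\sum_uw_u^2,\label{var}\\
\sum_{|h|\le\ell}\E\Big(\sum_uw_{u,h}\xi_u\zeta_{u+h}\Big)^2&\le7\tau\ell^2+\ell\sum_{|h|\le\ell}\kappa_\ell(h)\le C\ell^2,\label{row}\\
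\E\int\Big|\sum_uw_u\xi_ue^{\ii u\lambda}\Big|^4d\lambda&\le C\ell^2 .\label{four}
\end{align}
If $w_u=1$ for $1\le u\le\ell$, the left side of Eq.~\eqref{four} is at most $\ell^2\big(2\sum_h(\E\xi_0\xi_h)^2+o(1)\big)$.
\end{lemma}
\begin{proof}
If $\xi$ and $\zeta$ are the coordinates $a$ and $b$, then
\[
|\Cov(\xi_0\zeta_h,\xi_m\zeta_{m+h})|\le|\Gamma_{aa}(m)\Gamma_{bb}(m)|+|\Gamma_{ba}(m+h)\Gamma_{ab}(m-h)|+\kappa(h,m).
\]
Summing over $|m|<\ell$ gives Eq.~\eqref{var}. The squared means add at most $\tau\ell^2$, which gives Eq.~\eqref{row}. Parseval's identity with $w_{u,h}=w_uw_{u+h}$ gives Eq.~\eqref{four}.

For the last claim, put $\tau_a=\sum_h\Gamma_{aa}^2(h)$. The squared means contribute at most $\tau_a\ell^2$. The variance at lag $h$ is at most $(\ell-|h|)(\tau_a+\epsilon_h+\kappa_\ell(h))$, where $\epsilon_h=\sum_m|\Gamma_{aa}(m+h)\Gamma_{aa}(m-h)|\to0$ as $|h|\to\infty$. Finally, $\sum_{|h|<\ell}(\ell-|h|)=\ell^2$.
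\end{proof}

Stationary processes are realized on the path space, with shift $\theta$. There $\J\subset\I(-\infty)$ up to null sets. Let $\mathcal F$ be either $\I$ or $\G$. We use three facts about sums over at most $\ell$ consecutive dates, as $\ell\to\infty$.
\begin{enumerate}
\item[(F1)] If $\zeta_t$ is adapted, $\|\zeta_t\|_2\le C$ and $\E[\zeta_t|\mathcal F(t-l)]=0$, then $\|\sum\zeta_t\|_2\le C\sqrt{2l\ell}$.
\item[(F2)] Let $\phi_t$ be bounded, stationary and adapted, and put $\bar\phi_t=\E[\phi_t|\mathcal F(-\infty)]$. If $\|\psi_t\|_2\le C$ and $\psi_t$ is $\mathcal F(t-l_T)$-measurable with $l_T\to\infty$, then $\|\sum(\phi_t-\bar\phi_t)\psi_t\|_1=o(\ell)$.
\item[(F3)] If $\phi_t$ is stationary and integrable, then $\|\sum w_t(\phi_t-\E[\phi_0|\J])\|_1=o(\ell)$, uniformly over nonrandom monotone weights $w_t\in[0,1]$.
\end{enumerate}
Fact (F1) holds because terms at least $l$ apart are orthogonal. For (F2), split $\phi_t-\bar\phi_t$ at $\E[\phi_t|\mathcal F(t-l)]$ with $l$ fixed. Apply (F1) to the first part and Cauchy--Schwarz to the second, then let $l\to\infty$ using reverse martingale convergence. Fact (F3) is the mean ergodic theorem combined with summation by parts.

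\subsection{The Weights}

Set $\omega(j)=0$ for $j\ge T$, and replace $g$ by $\max\{g,\one_{[0,1]}\}$. Then $\omega(j)\le g(j/n)$ for every bandwidth. It suffices to prove each limit along subsequences on which $n/M\to\beta\in[0,1]$ and $T/n\to b\in[1,\infty]$. By dominated convergence,
\begin{equation}\label{wconv}
\omega(\lceil nx\rceil)\to k^2(\beta x)\one\{x<b\}\ \text{ in }L^2(0,\infty),\quad\text{and hence}\quad\sum_j(\omega(j+1)-\omega(j))^2=o(n).
\end{equation}
Since $xg(x)$ is bounded, for integers $R\ge0$,
\begin{equation}\label{wtail}
a_t\le Cn,\qquad \sum_{j>Rn}j\,\omega^2(j)\le Cn^2\int_R^\infty g .
\end{equation}
Moreover, $\sum_sv_{ts}=\sum_j\omega^2(j)(\min\{j,t-j\}-1)_+$, and $\omega(j)\ge1/2$ for $j\le cn$, for some $c>0$. Using $t\ge T/2$ for the lower bounds, we get $A_T\asymp B_T\asymp Tn^2$. Likewise $D_{\omega,T}\asymp n$, and $D_{\omega,T}\sim2d_1d_2M\int_0^\infty k^4$ if $M/T\to0$.

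For $R\ge1$, let $W_{ts}^{>R}$ be the part of $W_{ts}$ with $j>Rn$. Apply Eq.~\eqref{row} on each range $2^iRn<j\le2^{i+1}Rn$. Minkowski's inequality yields
\begin{equation}\label{Wtail}
\Big(\sum_s\E(W^{>R}_{ts})^2\Big)^{1/2}\le Cn\sum_{i\ge0}2^iRg(2^iR)\le Cn\int_{R/2}^\infty g,\qquad \sum_s\E W_{ts}^2\le Cn^2 .
\end{equation}

\section{Appendix: Proofs of Proposition \ref{P2}, Theorem \ref{T1} and Proposition \ref{P3}}\label{aB}

\subsection{Approximating the Omitted Variables}

Call $Y$ \textit{elementary} if $Y_t=\sum_{l=0}^{r-1}b_{l,t-l}$, where each $b_{l,t}=b_{l,0}\circ\theta^t$ is a bounded $\mathbb R^{d_2}$-valued martingale difference sequence for $\G$. Then $\E[Y_t|\G(t-r)]=0$. Write $\Gamma_Y$ and $\tau_Y$ for the analogues of $\Gamma$ and $\tau$.

We use the following consequence of Peligrad and Wu (2010, Theorem 2.2). Let $\xi$ be a real, square-integrable, stationary ergodic sequence, adapted to a stationary filtration, with zero mean given the remote past. Then its autocovariances are the Fourier coefficients of some $f\in L^1$. Under $\Pr\otimes\,d\lambda$, the variable $\ell^{-1}|\sum_{u=1}^\ell\xi_ue^{\ii u\lambda}|^2$ converges in law to $f(\lambda)\mathcal E$, where $\mathcal E$ is standard exponential and independent of $\lambda$.

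\begin{lemma}\label{LY}
Under Assumption \ref{A2}, for each $\eta\in(0,1)$ there is an elementary $Y$ with
\[
|\tau_Y-\tau|<\eta,\qquad\limsup_{\ell\to\infty}\ \ell^{-2}\,\E\int\Big\|\sum_{u=1}^\ell(Z_u-Y_u)e^{\ii u\lambda}\Big\|^4d\lambda<\eta^4 .
\]
\end{lemma}
\begin{proof}
Let $\mathbb H$ be the complex Hilbert space $L^2(\G(0))\ominus L^2(\G(-1))$. For a coordinate $\xi$ of $Z$, put $e_l=\E[\xi_l|\G(0)]-\E[\xi_l|\G(-1)]$. Assumption \ref{A2}(ii) gives $\xi_t=\sum_{l\ge0}e_l\circ\theta^{t-l}$. Define $\Phi_\xi(\lambda)=\sum_le_le^{\ii l\lambda}\in L^2(d\lambda;\mathbb H)$.

The cross-covariances of coordinates $\xi$ and $\zeta$ are the Fourier coefficients of $\ip{\Phi_\xi}{\Phi_\zeta}_{\mathbb H}$. Hence $\tau=\sum_{\xi,\zeta}\int|\ip{\Phi_\xi}{\Phi_\zeta}_{\mathbb H}|^2d\lambda$, and $\Phi_\xi\in L^4(d\lambda;\mathbb H)$. Fej\'er means converge in this space, and bounded variables are dense in $\mathbb H$. So $\Phi_\xi$ is an $L^4$ limit of polynomials $\Psi_\xi=\sum_{l=0}^{r-1}b_le^{\ii l\lambda}$ with bounded real $b_l\in\mathbb H$. These define the coordinates $y$ of an elementary $Y$, and $\tau_Y\to\tau$ as $\Psi\to\Phi$.

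Put $I_\ell^\xi=\ell^{-1}|\sum_{u=1}^\ell\xi_ue^{\ii u\lambda}|^2$. Its limit law has second moment $2\int f^2d\lambda=2\sum_h(\E\xi_0\xi_h)^2$. By Lemma \ref{Lmom}, the upper limit of its own second moments is no larger. Therefore $(I_\ell^\xi)^2$ is uniformly integrable. So is $(I^y_\ell)^2$, by Burkholder's inequality, and hence so is $(I_\ell^{\xi-y})^2$. Applying the Peligrad--Wu theorem to $\xi-y$ now gives
\[
\E\int(I_\ell^{\xi-y})^2d\lambda\to2\int\|\Phi_\xi-\Psi_\xi\|_{\mathbb H}^4\,d\lambda,
\]
which can be made arbitrarily small.
\end{proof}

Let $Y$ be elementary and $h\ge r$. The bounded process $\ip{Y_u}{Y_{u-h}}$ then has zero mean given $\G(u-r)$. Its autocovariance at distance $m$ vanishes for $|m|\ge r$. For $|m|<r$ it equals $\E\ip{Y_mY_0'}{Y_{m-h}Y_{-h}'}$, which tends to $\|\Gamma_Y(m)\|^2$ as $h\to\infty$ by Assumption \ref{A2}(ii). Thus, uniformly in the weights,
\begin{equation}\label{varY}
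\E\Big(\sum_uw_u\ip{Y_u}{Y_{u-h}}\Big)^2\le(\tau_Y+o(1))\sum_uw_u^2\qquad(h\to\infty).
\end{equation}

\begin{lemma}\label{Lclt}
Let $Y$ be elementary and $n\to\infty$. For finitely many $i$, let the lags $h_i\to\infty$ differ pairwise by more than $2r$. Let the weights $w_{i,u}\in[0,1]$ be supported on a common interval of length $O(n)$, with $\sum_u(w_{i,u+1}-w_{i,u})^2=o(n)$ and $n^{-1}\sum_uw_{i,u}^2\to\nu_i$. Then the sums $n^{-1/2}\sum_uw_{i,u}\ip{Y_u}{Y_{u-h_i}}$ converge jointly, with all moments, to independent $\N(0,\tau_Y\nu_i)$ variables.
\end{lemma}
\begin{proof}
Stack $\mathbf b_u=(b_{l,u})_{0\le l<r}$ and $\mathbf Y_u=(Y_{u+l})_{0\le l<r}$. The $i$th sum equals
\[
n^{-1/2}\sum_u\sum_{l}w_{i,u+l}\ip{b_{l,u}}{Y_{u+l-h_i}} .
\]
This is a martingale with $O(n)$ increments of size $O(n^{-1/2})$, so all its moments are bounded. Replacing $w_{i,u+l}$ by $w_{i,u}$ costs $o(1)$ in $L^2$. The predictable covariations then become
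\[
n^{-1}\sum_uw_{i,u}w_{j,u}\,\mathbf Y_{u-h_i}'\,\E[\mathbf b_u\mathbf b_u'|\G(u-1)]\,\mathbf Y_{u-h_j}.
\]
By (F2), the conditional matrix may be replaced by $\Omega=\E\mathbf b_0\mathbf b_0'$.

If $h_j>h_i+2r$, the resulting summand is $\G(u-h_i+r)$-measurable and has zero mean given $\G(u-h_i-r)$. The covariation then tends to zero by (F1). If $i=j$, (F2) with nonrandom $\psi$ gives the limit $\nu_i\E[\mathbf Y_0'\Omega\mathbf Y_0]$. Since $\Gamma_Y(m)=\sum_{l_1-l_2=m}\E b_{l_1,0}b_{l_2,0}'$,
\[
\E[\mathbf Y_0'\Omega\mathbf Y_0]=\sum_{l_1,l_2}\ip{\E b_{l_1,0}b_{l_2,0}'}{\Gamma_Y(l_1-l_2)}=\tau_Y .
\]
The martingale central limit theorem and the Cram\'er--Wold device conclude the proof.
\end{proof}

\subsection{Approximating the Coefficients}

Fix an integer $R\ge1$ and a process $Y$ from Lemma \ref{LY}. With $h=t-s\ge1$ and $h_0=\lfloor\sqrt n\rfloor$, define
\[
V_{ts}=\one\{h>h_0\}\sum_{h<j<s,\ j\le Rn}\omega(j)\ip{Y_{t-j}}{Y_{s-j}},\qquad W^\circ_{ts}=a_t\gamma(h)\one\{h\le R\}+V_{ts}.
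\]
Put $V_{ts}=0$ for $s\ge t$. Then $V_{ts}$ is $\G(s-1)$-measurable and vanishes unless $h_0<h<Rn$. Let $v^R_{ts}$ and $B_T^R$ denote $v_{ts}$ and $B_T$ restricted to $j\le Rn$.

Lemma \ref{Lclt} applies, by Eq.~\eqref{wconv}, along a subsequence of any sequence of index pairs. Its conclusions are therefore uniform in the indices. In particular, uniformly over $h_0<h<Rn$,
\begin{equation}\label{Vmom}
\E V_{ts}^2=\tau_Yv_{ts}^R+o(n),\qquad\|V_{ts}\|_p=O(\sqrt n)\quad\text{for all }p<\infty .
\end{equation}

\begin{lemma}\label{LW}
Given $\varepsilon>0$, for all large $R$ and then all small $\eta$,
\[
\limsup_T\ \max_{t\le T}\ n^{-2}\sum_s\E(W_{ts}-W_{ts}^\circ)^2\le\varepsilon .
\]
\end{lemma}
\begin{proof}
The mean $\E W_{ts}=\gamma(h)\sum_{h<j<s}\omega(j)$ is bounded by $Cn|\gamma(h)|$ and lies within $2h|\gamma(h)|$ of $a_t\gamma(h)$. The means therefore contribute at most $Cn^2\sum_{h>R}\gamma^2(h)+O(1)$. In the centered part, Eq.~\eqref{Wtail} lets us discard the lags $j>Rn$.

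For an array $\varphi$, let $\Xi^Z(\varphi)$ be the vector with entries
\[
\sum_j\varphi(j,j+h)\big(\ip{Z_{t-j}}{Z_{t-j-h}}-\gamma(h)\big),\qquad h\ge1,
\]
and define $\Xi^Y(\varphi)$ analogously. Put $\varphi_t(j,l)=\omega(j)\one\{j<l<2j,\ l<t,\ j\le Rn\}$. We must compare $\Xi^Z(\varphi_t)$ with $(V_{t,t-h})_h=\Xi^Y(\varphi_t\one\{l-j>h_0\})$.

Take a grid of squares of side $\lceil n/L\rceil$. On each square contained in the region $\{j+n/L<l<2j,\ l<t,\ j\le Rn\}$, let $\varphi_t^*$ be the average of $\varphi_t$. Put $\varphi_t^*=0$ elsewhere. The discarded part of the support has $O(Rn^2/L)$ points. By the $L^2$ convergence in Eq.~\eqref{wconv},
\[
\epsilon_L:=\limsup_T\ \max_t\ n^{-2}\|\varphi_t-\varphi_t^*\|^2\to0\qquad(L\to\infty).
\]
Eq.~\eqref{var}, Assumption \ref{A2}(i) and Eq.~\eqref{varY} give
\[
\E\|\Xi^Z(\varphi_t-\varphi_t^*)\|^2+\E\|\Xi^Y(\varphi_t\one\{l-j>h_0\}-\varphi_t^*)\|^2\le(C\epsilon_L+o(1))n^2 .
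\]
Here $C$ does not depend on $Y$, because $\tau_Y\le\tau+1$.

For a square $P\times Q$, the uncentered version of $\Xi^Z(\one_{P\times Q})$ has Fourier transform $(d^Z_P)^*d^Z_Q$, where $d_P^Z(\lambda)=\sum_{j\in P}Z_{t-j}e^{\ii j\lambda}$. Centering does not increase second moments. Parseval's identity, H\"older's inequality, Eq.~\eqref{four} and Lemma \ref{LY} thus give, for large $T$,
\[
\E\|\Xi^Z(\one_{P\times Q})-\Xi^Y(\one_{P\times Q})\|^2\le C\eta^2n^2 .
\]
There are $O(R^2L^2)$ squares. Choose $R$, then $L$, then $\eta$.
\end{proof}

The next lemma is the reason why no restriction on feedback is needed. The variables $\phi_t$ and $\psi_s$ in it may depend on $Z$ in any way.

\begin{lemma}\label{Lcut}
For the $T\times T$ matrix $V=(V_{ts})$:
\begin{enumerate}[i)]
\item $\E\sup_{|\phi_t|,|\psi_s|\le1}\big|\sum_{t,s}\phi_t\psi_s(V_{ts}^2-\E V_{ts}^2)\big|=o(Tn^2)$;
\item $\E\|V\|_\op^4=O(T^4\log^{12}T)$.
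\end{enumerate}
\end{lemma}
\begin{proof}
i) Cover the band $h_0<t-s<Rn$ by $O(T/n)$ disjoint rectangles with sides at most $n$. On one of them, let $u_{ts}=(V_{ts}^2-\E V_{ts}^2)/n$. Its contribution is at most $n^2\|u\|_\op$, and
\[
\E\|u\|_\op^4\le\E\tr\big[(uu')^2\big]=\sum_{t_1,t_2,s_1,s_2}\E[u_{t_1s_1}u_{t_1s_2}u_{t_2s_1}u_{t_2s_2}].
\]
The summands are uniformly bounded, and they vanish if a pair lies outside the band. For all but $O(n^3)$ quadruples, the four lags $t_i-s_j$ differ pairwise by more than $2r$. For those, the summand tends to zero uniformly, by Lemma \ref{Lclt}. Hence $\E\|u\|_\op=o(n)$ uniformly over the rectangles.

ii) For integers $|x|\le2T$,
\begin{equation}\label{Dir}
\one\{x>0\}=\int D(\lambda)e^{\ii x\lambda}d\lambda,\qquad D(\lambda)=\sum_{l=1}^{2T}e^{-\ii l\lambda},\qquad\int|D|\,d\lambda\le C\log T .
\end{equation}
Apply this to $x=t-s-h_0$ and to $x=j-t+s$. Each coordinate $y$ of $Y$ then contributes to $V$ an integral, of total mass $O(\log^2T)$, of matrices $\Delta_1\Theta\Delta_2\Theta'\Delta_3$. Here the $\Delta_i$ are diagonal contractions and $\Theta=(y_{t-j}\one\{t>j\})_{t,j\le T}$ is Toeplitz.

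We have $\|\Theta\|_\op\le\sup_\lambda|\sum_{u=1}^Ty_ue^{\ii u\lambda}|$. This sum consists of $r$ martingales with bounded increments, and its derivative in $\lambda$ is $O(T^2)$. Azuma's inequality on a grid of $T^2$ frequencies gives $\E\|\Theta\|_\op^8=O(T^4\log^4T)$, and the claim follows.
\end{proof}

Eq.~\eqref{Dir} also shows that taking the strictly lower triangular part of a $T\times T$ matrix multiplies its operator norm by at most $C\log T$.

\subsection{Proof of Proposition \ref{P2}}

The orders of $A_T$ and $B_T$ were found in Appendix \ref{aA}. For large $T$, the two terms of $W^\circ$ have disjoint supports. By Eq.~\eqref{Vmom},
\[
\sum_{s<t}\E(W^\circ_{ts})^2=A_T\sum_{h=1}^R\gamma^2(h)+\tau_YB_T^R+o(Tn^2).
\]
Part i) follows from Lemma \ref{LW} and Eq.~\eqref{wtail}. The proof of part ii) has three steps. The first two assume case (a) of Assumption \ref{A3}, and use neither $\Var X_0=I$ nor $\Sigma\neq0$.

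\medskip\noindent\textit{Step 1: the approximating array.} Define
\[
\widetilde X_t=X_t\one\{\|X_t\|\le K\}-\E_{t-1}[X_t\one\{\|X_t\|\le K\}],\qquad\delta_K=\E_{-1}[\|X_0\|^2\one\{\|X_0\|>K\}].
\]
By bounded convergence, $\|\delta_K\|_2\to0$ as $K\to\infty$. Let $J_t^\circ=\sum_s\ip{X_t}{\widetilde X_s}W^\circ_{ts}$. The dates $t\le R$ are negligible. For $t>R$,
\[
J^\circ_t=\ip{X_t}{a_tN_t+nF_t},\qquad N_t=\sum_{h=1}^R\gamma(h)\widetilde X_{t-h},\qquad F_t=\frac1n\sum_sV_{ts}\widetilde X_s .
\]
The vector $F_t$ is $\I(t-h_0)$-measurable. It is a martingale sum in $s$, so Burkholder's inequality and Eq.~\eqref{Vmom} bound it in every $L^p$. Consequently, for $x>0$,
\[
\E\big[(J^\circ_t/n)^2\one\{|J^\circ_t/n|>x^2\}\big]\le C\|\delta_x\|_2+Cx^{-2},
\]
and $J^\circ$ satisfies Eq.~\eqref{Lind}.

Put $\Sigma_t=\E_{t-1}[X_tX_t']$ and $\phi_t=\Sigma_tN_t$. Both are bounded and stationary, and
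\[
\E_{t-1}(J^\circ_t)^2=a_t^2N_t'\Sigma_tN_t+2na_t\ip{\phi_t}{F_t}+n^2F_t'\Sigma_tF_t .
\]
We sum over $t$, and all remainders below are in $L^1$. By (F3), the first term gives $A_T\widetilde\varsigma+o(Tn^2)$, where $\widetilde\varsigma=\E[\ip{X_0}{N_0}^2|\J]$. In the other two, (F2) replaces $\phi_t$ and $\Sigma_t$ by their conditional means $\bar\phi_t$ and $\bar\Sigma_t$ given $\I(-\infty)$. Up to $o(Tn^2)$, these terms then give $2\Pi_1+2\Pi_2+\Pi_3$, where
\[
\Pi_1=\sum_{t,s}a_tV_{ts}\ip{\bar\phi_t}{\widetilde X_s},\quad
\Pi_2=\sum_t\sum_{u<s}V_{ts}V_{tu}\widetilde X_s'\bar\Sigma_t\widetilde X_u,\quad
\Pi_3=\sum_{t,s}V_{ts}^2\widetilde X_s'\bar\Sigma_t\widetilde X_s .
\]
We bound $\Pi_1$ and $\Pi_2$ in two ways, according to the bandwidth.
\begin{itemize}
\item If $n\le T^{7/8}$, group the terms by $t$. Each group has $L^2$ norm $O(n^2)$ and zero mean given $\I(t-Rn)$. By (F1), $\|\Pi_1\|_2+\|\Pi_2\|_2=O(n^2\sqrt{nT})=o(Tn^2)$.
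\item If $n>T^{7/8}$, group the terms by $s$. Column $s$ of $V$ is $\I(s-1)$-measurable, so both sums are martingales. Coordinate by coordinate, the coefficients of $\widetilde X_s$ in $\Pi_1$ form the vector $V'(a_t\bar\phi_t)_t$. Those in $\Pi_2$ are obtained by applying to $\widetilde X$ the strictly lower triangular part of $V'\mathrm{diag}(\bar\Sigma_{t})V$. By Lemma \ref{Lcut} ii),
\[
\E\Pi_1^2+\E\Pi_2^2\le CTn^2\,\E\|V\|_\op^2+CT\log^2T\ \E\|V\|_\op^4=O(T^5\log^{14}T)=o(T^2n^4).
\]
\end{itemize}
In $\Pi_3$, apply Lemma \ref{Lcut} i) to the entries of $\bar\Sigma_t$ and $\widetilde X_s\widetilde X_s'$. Together with Eq.~\eqref{Vmom}, this replaces $V_{ts}^2$ by $\tau_Yv_{ts}^R$. The pairs with $h\le h_0$ add only $O(Tnh_0)$. Now $v^R_{ts}$ is nondecreasing in $s<t$ and vanishes for $s\le t-Rn$, while $\sum_sv^R_{ts}$ is nondecreasing in $t$. Apply (F3) in $s$ and then in $t$. With $\widetilde\Sigma=\E[\widetilde X_0\widetilde X_0'|\J]$, we obtain
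\begin{equation}\label{QV0}
\sum_t\E_{t-1}(J_t^\circ)^2=\widetilde\varsigma A_T+\tau_Y\tr(\Sigma\widetilde\Sigma)B_T^R+o(Tn^2).
\end{equation}

\noindent\textit{Step 2: removing the approximations.} Since $\Sigma_t$ is bounded and the terms in $s$ are orthogonal,
\[
\E(J_t-J_t^\circ)^2\le C\sum_s\E(W_{ts}-W^\circ_{ts})^2+C\|\delta_K\|_2\sum_s\|W_{ts}^\circ\|_4^2,
\]
where $C$ depends only on the bound in (a). For fixed $R$ and $Y$, the last sum is $O(n^2)$. Choose $R$ large, then $\eta$ small, then $K$ large. This makes $\limsup_T(Tn^2)^{-1}\sum_t\E(J_t-J_t^\circ)^2$ arbitrarily small. The same choices make $\|\widetilde\varsigma-\varsigma\|_1$, $\|\widetilde\Sigma-\Sigma\|_1$, $|\tau_Y-\tau|$ and $(B_T-B_T^R)/(Tn^2)$ arbitrarily small.

By Eq.~\eqref{Wtail}, $\E J_t^2\le Cn^2$. So Eq.~\eqref{QV} follows from Eq.~\eqref{QV0} and Cauchy--Schwarz. Eq.~\eqref{Lind} follows from the inequality $x^2\one\{|x|>2c\}\le4y^2\one\{|y|>c\}+4(x-y)^2$.

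\medskip\noindent\textit{Step 3: case (b).} By Eq.~\eqref{MZ}, $\sum_s\|W_{ts}\|_q^2\le C\sum_s(v_{ts}+a_t^2\gamma^2(t-s))\le Cn^2$. Define $\rho$ by $1/\rho=1/p+1/q=1/2-1/p$. For stationary martingale differences $X^{(1)}$ and $X^{(2)}$, the inequalities of H\"older and Burkholder give
\[
\Big\|\sum_s\ip{X^{(1)}_t}{X^{(2)}_s}W_{ts}\Big\|_2\le C\|X_0^{(1)}\|_p\Big(\sum_s\|X_s^{(2)}W_{ts}\|_\rho^2\Big)^{1/2}\le Cn\|X_0^{(1)}\|_p\|X_0^{(2)}\|_p .
\]
Let $\widetilde J_t$ be $J_t$ with $\widetilde X$ in both positions. Then $\|J_t-\widetilde J_t\|_2\le Cn\|X_0-\widetilde X_0\|_p$. The bounded process $\widetilde X$ is covered by Steps 1 and 2, with the same filtration. As $K\to\infty$, $\widetilde X_0\to X_0$ in $L^p$. Burkholder's inequality in $L^4$ shows that the corresponding $\varsigma$ and $\tr(\Sigma^2)$ converge in $L^1$. Both conclusions pass to $J$ as in Step 2. \qed

\subsection{Proof of Theorem \ref{T1}}

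We use Hall and Heyde (1980, Corollary 3.1 and Theorem 2.23) in the following form. Suppose a square-integrable martingale difference array is adapted to one fixed filtration and satisfies the Lindeberg condition. Suppose the sum of its conditional variances converges in probability to a finite random $\sigma^2$. Then its sum converges stably to $\sigma\N(0,1)$, and its sum of squares converges in probability to $\sigma^2$.

i) Every subsequence has a further subsequence along which $A_T/(Tn^2)\to A>0$ and $B_T/(Tn^2)\to B>0$. By Proposition \ref{P2}, the result just quoted applies to $J_t/(n\sqrt T)$, with $\sigma^2=\varsigma A+\tau\tr(\Sigma^2)B>0$ a.s. Stable convergence then gives the limit of the ratio.

ii) In both cases, $\Sigma=I$ and $\varsigma=d_1\sum_{h\ge1}\gamma^2(h)$. Under homoskedasticity, this follows from $\J\subset\I(-\infty)$ by iterated expectations. Thus $\sigma^2$ is constant, and Proposition \ref{P2} i) gives $T\DH/(4n^2)\to\sigma^2$.

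iii) It remains to show that $T\T_{1\omega}-\mu_{\omega,T}=o_p(\sqrt M)$. Put $\chi_t=\|X_t\|^2-d_1$, which is a square-integrable martingale difference, and $S_t=\sum_{j<t}\omega(j)(\|Z_{t-j}\|^2-d_2)$. Then
\[
T\T_{1\omega}-\mu_{\omega,T}=\frac{d_2}T\sum_ta_t\chi_t+\frac{d_1}T\sum_tS_t+\frac1T\sum_t\chi_tS_t .
\]
The first two terms are centered with variance $O(M^2/T)=o(M)$, by orthogonality and covariance summability respectively. Also $\|S_t\|_2\le C\sqrt M$. Choose a bounded stationary martingale difference $\widetilde\chi$ with $\|\chi_0-\widetilde\chi_0\|_2\le\varepsilon$. The $L^1$ norm of the third term is then at most $C_\varepsilon\sqrt{M/T}+C\varepsilon\sqrt M$, and $\varepsilon$ is arbitrary. \qed

\subsection{Proof of Proposition \ref{P3}}

i) Sufficiency is Theorem \ref{T1} iii). The two terms of $\T^{(Hete)}$ are centered and uncorrelated, so
\[
\Var\T^{(Hete)}=1+\frac{2A_T}{T^2D_{\omega,T}},
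\]
and the last ratio is of exact order $n/T$. The statistic is a polynomial of degree four in independent Gaussians and signs, so its fourth moments are bounded by hypercontractivity. Convergence to $\N(0,1)$ therefore forces $n/T\to0$.

ii) The set $\{j/m:\ j,m\in\mathbb N,\ j\ge m^2\}$ is locally finite. Using narrow triangular spikes, take a continuous square-integrable $k$ that equals one on this set and at zero. Then $\omega(j)=1$ for $M^2\le j<T$. If $M^2/T\to0$, then $A_T\asymp T^3$ and $D_{\omega,T}\asymp T$, and the argument of i) applies.

iii) Fix $K\ge2$. Take i.i.d.\ symmetric signs $\epsilon_u$ and, independently, i.i.d.\ integers $L_u\ge0$ with $\Pr(L_u\ge l)=K(l+K^2)^{-2}$ for $l\ge1$. Define
\[
Z_t=\epsilon_{\rho(t)},\qquad\rho(t)=\min\{u\le t:u+L_u\ge t\}.
\]
The minimum exists by Borel--Cantelli. The probability that $u+L_u\ge h$ for some $u\le0$ is at most $\pi(h)=K/(h+K^2-1)$. Outside this event, $\{Z_t;t\ge h\}$ agrees with the sequence built from the indices $u\ge1$ alone. Hence $\alpha(h)\le2\pi(h)$.

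Let $t>2M$. Suppose that some $u\in[t-4M,t-3M)$ has $L_u\ge4M$, while $v+L_v<t-2M$ for all $v<u$. These events are disjoint in $u$, and their total probability is at least $(1+o(1))K/(16M)$. On them $Z$ is constant on $[t-2M,t]$, so $W_{t,t-h}=M-h$ for $h<M$. Therefore $\sum_s\E W_{ts}^2\ge KM^2/50$ for large $T$.

Build $Z^*$ and $W^*$ from $L_u\one\{L_u\le\ell\}$, where $\ell=T^{2/3}$. The probability that $Z^*$ differs from $Z$ on $[1,T]$ is $O(T/\ell^2+1/\ell)=o(1)$. The mixing coefficients of $Z^*$ are at most $2\pi(h)$ and vanish for $h>\ell$. Since $\sum_{h\ge1}\pi^2(h)\le2$, the value of $\tau$ for $Z^*$ is bounded by an absolute constant. By Eq.~\eqref{mixcum}, its cumulant sum is $O(K\ell)=o(M)$. The first inequality in Eq.~\eqref{row} gives $\sum_s\E(W^*_{ts})^2\le C_0M^2$ for large $T$, with $C_0$ absolute.

Here $T\T_{1\omega}=\mu_{\omega,T}$. Chebyshev's inequality yields $\limsup_T\Pr(|\T^{(Hete)}|>1)\le50C_0/K$. For large $K$, this rules out a standard normal limit. \qed

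\section{Appendix: Proofs of Theorems \ref{T2} and \ref{T3}}\label{aC}

\subsection{A Variance Bound under Arbitrary Feedback}

Assume the hypotheses of Theorem \ref{T2}. We replace $Z_u$ by zero for $u\le0$, which only changes the weights in Lemma \ref{Lmom}. No bound below depends on the joint law.

Let $P$ and $Q$ be intervals of dates, $|w_j|\le1$, and $S_j=\sum_{s\in P}X_sZ_{s-j}'$. For each $\lambda$, the matrix $\widehat S(\lambda)=\sum_{j=1}^lw_jS_je^{\ii j\lambda}$ is a martingale sum in $s$. Burkholder's inequality, the conditional fourth moment bound and Eq.~\eqref{four} give
\begin{equation}\label{S4}
\E\int\|\widehat S\|^4d\lambda\le C|P|\sum_{s\in P}\E\int\Big\|\sum_{j\le l}w_jZ_{s-j}e^{\ii j\lambda}\Big\|^4d\lambda\le C|P|^2l^2 .
\end{equation}
On $Q$, the sequence $\sum_jw_jS_jZ_{t-j}$ is a convolution involving at most $|Q|+l$ consecutive values of $Z$. By Parseval's identity, Cauchy--Schwarz, and Eqs.~\eqref{four} and \eqref{S4},
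\begin{equation}\label{conv}
\E\sum_{t\in Q}\Big\|\sum_{j\le l}w_jS_jZ_{t-j}\Big\|^2\le C|P|\,l\,(|Q|+l).
\end{equation}
No independence between $S_j$ and $Z_{t-j}$ is used. The same proof works if either occurrence of $Z$ is reduced to one coordinate, delayed by a fixed lag, or set to zero at given dates.

\begin{lemma}\label{LU}
Let $\xi,\zeta$ be coordinates of $Z$, each delayed by a fixed nonnegative lag. For an interval $I$ and $|w_j|\le1$,
\[
\E\Big(\sum_{s<t,\ s,t\in I}\ip{X_t}{X_s}\sum_{j=1}^lw_j\xi_{t-j}\zeta_{s-j}\Big)^2\le C|I|\,l\,(|I|+l).
\]
\end{lemma}
\begin{proof}
Start a dyadic grid at the left end of $I$. Each pair $s<t$ lies in exactly one rectangle $P\times Q$, where $P$ and $Q$ are the two halves, intersected with $I$, of a dyadic interval of length $2\ell$. Here $\ell<|I|$ is a power of two, and there are at most $|I|/\ell$ nonempty rectangles at level $\ell$. Split the lags into $j\le2\ell$ and $j>2\ell$.

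The short lags of one rectangle form a martingale sum over $t\in Q$. By Eq.~\eqref{conv} with $\min\{l,2\ell\}$ lags, its second moment is at most $C\ell^2l$. Rectangles of the same level are orthogonal, so a level has $L^2$ norm at most $C(|I|\ell l)^{1/2}$. Summing over levels gives $C|I|\sqrt l$.

The long lags satisfy $j>t-s$. Their total coefficient $\Lambda_{ts}=\sum_{2\ell<j\le l}w_j\xi_{t-j}\zeta_{s-j}$ is therefore $\I(s-1)$-measurable, and it vanishes unless $t-s<l$. This part has second moment $d_1\sum_{s<t}\E\Lambda_{ts}^2\le C|I|l^2$, by Eq.~\eqref{row}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Put $U=T^2\T_{2\omega}/2$. We show that $U/(T\sqrt M)\xrightarrow{d}\N(0,\frac12d_1\tau\int_0^\infty k^4)$. The proof consists of four parts.

First, we truncate the lags and form blocks. Apply Lemma \ref{LU} on dyadic ranges of lags, as in Eq.~\eqref{Wtail}. The lags $j>RM$ contribute at most $CT\sqrt M\int_{R/2}^\infty g$ to $\|U\|_2$. We may thus fix $R$, set $\omega(j)=0$ for $j>l:=RM$, and let $R\to\infty$ at the end. Put $c_R=\int_0^Rk^4$.

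Divide $[1,T]$ into $K$ consecutive blocks of nearly equal length, and let $T_b$ be the number of dates before block $b$. By Lemma \ref{LU} and orthogonality, pairs within a common block contribute at most $C_RT^2M/K$ to the second moment, for large $T$. The remaining pairs form the martingale $\sum_t\ip{X_t}{F_t}$, where for $t$ in block $b$,
\[
F_t=\sum_j\omega(j)S_jZ_{t-j},\qquad S_j=\sum_{s=1}^{T_b}X_sZ_{s-j}' .
\]

Second, we reduce the conditional variance to finitely many terms. Let $Q$ be a subinterval of a block $b\ge2$, with $|Q|\asymp T$. Replace $Z_{t-j}$ by $Z_{t-j}\one\{t-j\in Q\}$ in $F_t$, keeping $S_j$ unchanged, and sum over all $t$. This alters $F_t\one\{t\in Q\}$ only on two intervals of length $l$. By Eq.~\eqref{conv}, the cost is $O_p(TM^2)$. Hence
\[
\sum_{t\in Q}\|F_t\|^2=\sum_{|m|<l}\ip{H_m}{G_m}+o_p(T^2M),
\]
where
\[
H_m=\sum_{j,\,j+m\ge1}\omega(j)\omega(j+m)S_j'S_{j+m},\qquad G_m=\sum_{u,\,u-m\in Q}Z_uZ_{u-m}' .
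\]
By Parseval's identity and Eq.~\eqref{S4}, $\sum_m\E\|H_m\|^2=O(T^2M^2)$. By Eq.~\eqref{var}, Assumption \ref{A2}(i) and $l/|Q|\to0$,
\begin{equation}\label{Gm}
\sum_{|m|\le l}\E\Big\|\frac{G_m}{|Q|}-\Gamma(m)\Big\|^2\le\frac C{|Q|}\sum_{|m|\le l}\big(2\tau+\kappa_{|Q|}(m)\big)+\frac{\tau l^2}{|Q|^2}\to0 .
\end{equation}
Cauchy--Schwarz thus allows us to replace $G_m$ by $|Q|\Gamma(m)$. As $\tau<\infty$, it also reduces the problem to finding the limit of $H_m$ for each fixed $m$. Since $H_{-m}=H_m'$, take $m\ge0$.

Third, we find that limit. We have
\[
H_m=\sum_{s,u\le T_b}\ip{X_s}{X_u}\sum_j\omega(j)\omega(j+m)Z_{s-j}Z_{u-j-m}' .
\]
The terms with $s\ne u$ are $O_p(T\sqrt M)$, by Lemma \ref{LU}. For $s=u$, each entry of the inner sum has variance at most $l(2\tau+\kappa_l(m))=o(M^2)$. The mean of the inner sum is always $O(M)$, and it equals $M(c_R+o(1))\Gamma(m)$ for $s>l$. Moreover, $\E_{s-1}\|X_s\|^2=d_1$ and $\sum_{s\le T_b}\|X_s\|^2=d_1T_b+O_p(\sqrt T)$. So $H_m/(T_bM)\xrightarrow{p}d_1c_R\Gamma(m)$, and
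\begin{equation}\label{QVF}
\sum_{t\in Q}\|F_t\|^2=d_1\tau c_R\,MT_b|Q|+o_p(T^2M).
\end{equation}

Fourth, we apply the central limit theorem. Summing Eq.~\eqref{QVF} over blocks gives
\[
\frac1{T^2M}\sum_t\E_{t-1}\ip{X_t}{F_t}^2\xrightarrow{p}\tfrac12d_1\tau c_R\Big(1-\frac1K\Big).
\]
Applying Eq.~\eqref{QVF} to arbitrarily fine fixed subdivisions of the blocks gives $\max_t\|F_t\|^2=o_p(T^2M)$. Thus $\sum_t\E_{t-1}\ip{X_t}{F_t}^4\le C\sum_t\|F_t\|^4=o_p(T^4M^2)$, which implies the conditional Lindeberg condition. The martingale central limit theorem applies. Letting $K\to\infty$ and then $R\to\infty$ proves the limit of $U$.

Since $D_{\omega,T}\sim2d_1d_2M\int_0^\infty k^4$, the limit of $T\T_{2\omega}$ follows. By Eq.~\eqref{Wtail}, $\E(T\T_{2\omega}^c)^2=\DH=O(M^2/T)=o(M)$, which gives the claim about $\mathcal C_\omega$. Finally, Eq.~\eqref{Gm} with $Q=[1,T]$ and $l=M$ gives $\widehat\tau\xrightarrow{p}\tau$. \qed

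\subsection{Proof of Theorem \ref{T3}}

i) We have $\T_{2\omega}\ge\omega(j)\|\widehat\Gamma_{XZ}(j)\|^2-\T_{1\omega}$. The first term has a positive limit by the ergodic theorem. By Cauchy--Schwarz, $\E\T_{1\omega}=O(M/T)$. The proof that $\widehat\tau\xrightarrow{p}\tau$ involves only $Z$, and $D_{\omega,T}\asymp M$. The claim follows.

ii) Let $J_t^0$ be $J_t$ computed for the pair $(X,X)$. This pair satisfies $\mathcal H_0$ and the assumptions of Theorem \ref{T1}, and it has the same $\DH$ as $(X,Z)$. Since $Z_u=X_{u+1}$,
\begin{align*}
J_t&=X_t\sum_{h\ge1}\sum_{j=h}^{t-h-2}\omega(j+1)X_{t-h}X_{t-j}X_{t-j-h},\\
J_t^0&=X_t\sum_{h\ge1}\sum_{j=h+1}^{t-h-1}\omega(j)X_{t-h}X_{t-j}X_{t-j-h}.
\end{align*}
The products $X_{t-h}X_{t-j}X_{t-j-h}$ with $1\le h\le j$ are orthonormal. By Eqs.~\eqref{wconv} and \eqref{wtail},
\[
\E(J_t-J_t^0)^2\le\sum_jj\,(\omega(j+1)-\omega(j))^2+2\sum_j\omega^2(j)=o(M^2),
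\]
uniformly in $t$. The differences $J_t-J_t^0$ are also orthogonal across $t$. Hence $\sum J_t=\sum J_t^0+o_p(M\sqrt T)$ and $\sum J_t^2=\sum(J_t^0)^2+o_p(TM^2)$. As $T\T_{1\omega}=\mu_{\omega,T}$, both limits follow from Theorem \ref{T1} and Proposition \ref{P2}. \qed

\end{document}
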